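# How Many Bridges Make Station Placement Hard? An Inverse Ackermann Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the placement of the fewest stations on one straight track so that each of $n$ settlements reaches a station through its own, possibly branching, system of streets. Streets of different settlements cross only on bridges. Without further restrictions, the problem is known to be hard to approximate within a logarithmic factor. We suppose that any two street systems cross at most $s$ times, for a fixed $s$. Unless P = NP, the best ratio achievable in polynomial time is a constant greater than one for $s=1$, is $\Theta(\alpha(n))$ for $s=2$, and is $\Theta(2^{\alpha(n)})$ for $s=3$, where $\alpha$ is the inverse Ackermann function. For every larger odd $s$ we determine the leading term of the logarithm of this ratio.

**Keywords:** Railway optimization, approximation threshold, Davenport–Schinzel sequences.

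## 1 Models and Problems

People reach a railway along streets, and the streets of one settlement may meet the track at many distant points. Kranakis, Penna, Schlude, Taylor and Widmayer [14] showed that this makes station placement as hard as Hitting Set, even on a single track. In their construction, streets pass freely over one another on bridges. They concluded that a constant approximation ratio requires some assumption on how streets intersect. We ask how many bridges between two settlements can be tolerated. The problem is the following.

**Input:** A line $L$ (the track) and $n$ settlements off $L$. Each settlement $p$ has at least one *street*, that is, a polyline from $p$ that meets $L$ only at its other end. These ends are the *access points* of $p$.

**Solution:** A set of stations on $L$ containing an access point of every settlement.

**Measure:** The number of stations. Its minimum is denoted by $\mathsf{opt}$.

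In [14] people travel at most a distance $R$. We assume that streets longer than $R$ have already been discarded.

**Streets and bridges.** Streets of the same settlement may share stretches and branch. Their union is its *street system*. Off the track, two different systems meet only at *bridges*. These are isolated crossing points, which are not junctions of either system and where nobody can turn.

**Few bridges per pair.** The $s$-Bridge Min Station problem is the restriction to instances in which any two street systems have at most $s$ bridges between them. Neither the number of streets of a settlement nor the number of bridges along a street is bounded. Throughout, $s\ge1$ is fixed, hidden constants may depend on it, and logarithms are binary.

**The inverse Ackermann function.** Let $A_1(x)=2x$ and $A_{k+1}(x)=A_k^{(x)}(1)$, where the superscript denotes iteration. Then $\alpha(n)=\min\{k:A_k(k)\ge n\}$. The definition used in [17] differs from this one by at most an additive constant.

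### 1.1 Previous Work

Station placement along existing tracks was studied in [9]. The street model is from [14, Sect. 5], where it is proved NP-hard to approximate within $c\ln n$ for some $c>0$. The approximation algorithm of [15] applies when the covering matrix almost has the consecutive ones property, which need not hold here.

Our instances have bounded VC-dimension (see Sect. 2.1), so [4] yields ratio $O(\log\mathsf{opt})$. The better ratios of [5] require few distinct small sets, whereas one bridge per pair already allows every pair of points to be the access set of a settlement. Hypergraphs with forbidden alternations have been studied for their colorings [1].

Our main tool is the theory of Davenport–Schinzel sequences [19]. We use the upper bounds of Klazar [13] and Nivasch [17]. The sequences in Sect. 3.1 are versions of those of Hart and Sharir [10] and of Agarwal, Sharir and Shor [2], the latter as simplified in [17]. Our cells of equal mass resemble those used for weak $\varepsilon$-nets in [3]. The gadget in Sect. 4 follows the long-code reductions for hypergraph vertex cover [12, 7]. Recent work on geometric stabbing [8] also uses an extremal configuration inside a hardness reduction.

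A well-known slowly growing approximation threshold is the $\Theta(\log^*n)$ of asymmetric $k$-center [6]. We know of no earlier natural problem whose threshold is $\Theta(\alpha(n))$.

### 1.2 Our Results

In Sect. 2 we give a deterministic approximation algorithm for every fixed $s$. In Sect. 3 we build dense street systems with few bridges per pair, and in Sect. 4 we turn them into hardness results. The table collects the bounds, with $\alpha=\alpha(n)$ and $t=\lfloor(s-1)/2\rfloor$.

| Bridges per pair | Polynomial-time ratio | NP-hard ratio |
|---|---|---|
| $s=1$ | $O(1)$ | some constant $>1$ |
| $s=2$ | $O(\alpha)$ | $\Omega(\alpha)$ |
| $s=3$ | $O(2^{\alpha})$ | $\Omega(2^{\alpha})$ |
| odd $s\ge5$ | $2^{\alpha^t/t!+O(\alpha^{t-1})}$ | $2^{\alpha^t/t!-O(\alpha^{t-1})}$ |
| even $s\ge4$ | $2^{(\alpha^t\log\alpha)/t!+O(\alpha^{t})}$ | $2^{\alpha^t/t!-O(\alpha^{t-1})}$ |

Thus, unless P = NP, a constant ratio is possible with one bridge per pair and impossible with two.

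The hardness in the first row is immediate. Put the vertices of a graph on $L$, and draw each edge as a polygonal arch carrying a settlement, so that two arches cross at most once. The resulting problem is Vertex Cover, which is NP-hard to approximate within some constant greater than one [11].

## 2 Rounding with Few Bridges

We solve the two sides of the track separately, which costs a factor two. So in this section all settlements lie above $L$.

### 2.1 Counting Settlements

For the analysis, move $L$ slightly upwards. Streets of different settlements then end at distinct points, called *terminals*, whose order refines that of the access points. We view the upper half-plane as a disk with boundary $L\cup\{\infty\}$.

**Lemma 1** *For every $r\ge2$ there is a number $M_r$ with the following property. Take $r$ disjoint arcs on the boundary of a disk and $M_r$ trees drawn in the disk. Suppose that each tree has exactly $r$ leaves, one in each arc, and touches the boundary nowhere else. Suppose also that no common point of two trees is a leaf or a branching vertex of either. Then two of the trees have at least $r-2$ common points.*

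**Proof.** We use induction, with $M_2=2$. Let $r\ge3$. The *leg* of a leaf is the path from it to the nearest branching vertex. Every tree has two legs ending at the same vertex. By keeping a $1/\binom r2$ fraction of the trees, we may assume that these legs always come from the same two arcs $I$ and $J$.

Color a pair of trees red if the $I$-leg of one meets the other tree. Otherwise color it blue if the $J$-leg of one meets the other tree. Color the remaining pairs white.

There is no white triangle. Indeed, its legs would form three disjoint paths from $I$ to $J$. The middle path is enclosed by the other two together with subarcs of $I$ and $J$. Its tree has a leaf in a third arc, so that tree meets one of the outer paths.

By Ramsey's theorem, if $M_r$ is large enough there are $M_{r-1}$ trees whose pairs are all, say, red. Delete their $I$-legs, keeping the branching vertices. Every pair loses a common point. By induction, some pair still has $r-3$ common points. □

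Let $M=M_{s+3}$. Applying Lemma 1 to subtrees of the street systems gives:

> $(*)$ Given $s+3$ disjoint arcs of $L\cup\{\infty\}$, fewer than $M$ settlements have a terminal in each of them.

We derive two counting bounds from $(*)$. The first is a standard halving argument. Let $\kappa=2^{s+1}$, and say that a settlement *meets* an interval if it has an access point there.

**Lemma 2** *If the access points are divided into $m\ge2$ intervals, then at most $Mm\lceil\log m\rceil^{s+2}$ settlements meet more than $\kappa$ of them.*

**Proof.** Build a binary tree of height $\lceil\log m\rceil$ with the intervals as leaves, in order. Take a settlement meeting more than $\kappa$ leaves. In the subtree spanned by these leaves, some path from the root to a leaf contains $s+2$ nodes with two children.

Record that leaf and the depths of those nodes. The record determines $s+3$ disjoint intervals met by the settlement: the leaf, and the $s+2$ children off the path. There are at most $m\lceil\log m\rceil^{s+2}$ records. By $(*)$, each belongs to fewer than $M$ settlements. □

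An *$(M,q)$-formation* is a concatenation of $q$ permutations of the same $M$ symbols. A sequence is *$M$-sparse* if equal entries are at least $M$ positions apart.

**Theorem 3** ([13]; [17, Theorem 1.3]) *An $M$-sparse sequence on $n$ symbols with no $(M,s+2)$-formation as a subsequence has length at most $n\varphi_s(n)$. Here $\varphi_1(n)=O(1)$ and, for $s\ge2$ and $t=\lfloor(s-1)/2\rfloor$,*

$$\log\varphi_s(n)=\begin{cases}\alpha(n)^t/t!+O(\alpha(n)^{t-1})&\text{for odd } s,\\ \alpha(n)^t\log\alpha(n)/t!+O(\alpha(n)^{t})&\text{for even } s.\end{cases}$$

We take $\varphi_s$ to be nondecreasing, with positive integer values, and write $\varphi=\varphi_s(n)$. In particular, $\varphi_2=O(\alpha)$ and $\varphi_3=O(2^\alpha)$.

Property $(*)$ only excludes formations with $s+3$ permutations. However, the complement of an interval is itself an arc. This saves one permutation for settlements that also meet the complement.

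**Lemma 4** *Let $W$ be an interval divided into $w$ subintervals. At most $Mw$ settlements meet both the complement of $W$ and at least $2\varphi$ of the subintervals.*

**Proof.** Suppose there are $n'$ such settlements. For each of them, pick one terminal in every subinterval that it meets. List the owners of these terminals from left to right. The sequence has length at least $2\varphi n'$. It contains no $(M,s+2)$-formation, since its permutations and the complement of $W$ would contradict $(*)$.

Scan the sequence, and delete each entry equal to one of the last $M-1$ retained entries. Entries from one subinterval are distinct, so each subinterval loses fewer than $M$ entries. The result is $M$-sparse. Theorem 3 gives $2\varphi n'-Mw\le\varphi n'$, and hence $n'\le Mw$. □

### 2.2 The Algorithm

Lemma 4 says nothing about settlements confined to one short interval. We set these aside and eventually serve them optimally.

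**Lemma 5** *In polynomial time one can build $O(\varphi\cdot\mathsf{opt})$ stations and divide the unserved settlements into groups of size $(\log n)^{O(1)}$, so that different groups have no access point in common.*

**Proof.** Solve the linear relaxation, which assigns nonnegative masses to the access points so that every settlement receives mass at least $1$. Its minimum total mass $\lambda$ satisfies $1\le\lambda\le\mathsf{opt}\le n$.

Let $K=4\kappa\varphi$. Build a station at every point of mass at least $1/K$, and remove the settlements so served. This uses at most $K\lambda$ stations.

Divide the other access points from left to right into *cells*, closing a cell as soon as its mass reaches $1/K$. There are $m\le K\lambda+1\le2K\lambda$ cells, each of mass less than $2/K$. So every remaining settlement meets more than $2\kappa\varphi$ cells.

Let $w=\lceil\log(2Kn)\rceil^{s+2}$. Combine the cells into *windows* of $w$ consecutive cells, the last window possibly being smaller. There are three kinds of remaining settlements.

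1. *Those meeting more than $\kappa$ windows.* If there are any, then $m>w$, so there are at most $2m/w$ windows. By Lemma 2, there are at most $2Mm$ such settlements.
2. *Those meeting between $2$ and $\kappa$ windows.* Each meets more than $2\varphi$ cells of some window, and also meets the complement of that window. Summing Lemma 4 over the windows, there are at most $Mm$ such settlements.
3. *Those meeting one window.* Each meets more than $\kappa$ cells of that window. By Lemma 2, a window has at most $Mw\lceil\log w\rceil^{s+2}=(\log n)^{O(1)}$ of them.

Give every settlement of the first two kinds its own station. This uses at most $3Mm=O(\varphi\lambda)$ stations. The settlements of the third kind form one group per window. □

**Theorem 6** *For every fixed $s\ge1$, $s$-Bridge Min Station can be approximated within $O(\varphi_s(n))$ in polynomial time.*

**Proof.** Apply Lemma 5, and then apply it again to each group. Groups have disjoint sets of access points, so their optima sum to at most $\mathsf{opt}$. Hence each round builds $O(\varphi_s(n)\,\mathsf{opt})$ stations.

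The final groups have $(\log\log n)^{O(1)}=O(\log n)$ settlements. Solve each one exactly by dynamic programming over the subsets of its settlements. This takes polynomial time and adds at most $\mathsf{opt}$ stations. □

## 3 Building Dense Street Systems

For the reduction we need many trees that each reach many intervals of the track. Every interval must be shared by a very large number of trees, and these must be able to arrive there in any order.

### 3.1 Sequences

The *runs* of two symbols are the maximal constant stretches of the subsequence that they form. We write $a^*$ for zero or more copies of $a$.

**Definition 7** *An $(\ell,d)$-family consists of one nonempty sequence $T(f)$ for each $f\ge1$. The sequence $T(f)$ is divided into blocks of exactly $f$ distinct symbols. Each symbol lies in exactly $d$ blocks, and any two symbols form at most $\ell$ runs.*

The *spreading* $H(1),H(2),\dots$ of such a family is defined by the shuffling step of [2, 17]. The sequence $H(1)$ has one symbol, which forms *layer* $1$, repeated in $d$ blocks. Suppose that $H(j)$ has $f$ blocks. To obtain $H(j+1)$, replace every block $a_1\dots a_f$ of $T(f)$ by a copy of $H(j)$ on fresh symbols, and append $a_i$ to the $i$th block of that copy. The symbols of $T(f)$ form layer $j+1$.

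The following is immediate from the construction.

**Fact 8** *Every symbol of $H(D)$ lies in $d$ blocks. Every block contains one symbol from each of the $D$ layers, in increasing order of layers. A symbol of layer $j$ is confined to one copy of $H(j)$, and a symbol of a higher layer occurs at most once among the blocks of that copy.*

Let $N(x)$ be the largest length of $T(f)$ for $f\le x$. With $P(y)=(y+1)N(y)$ we have $|H(j+1)|\le P(|H(j)|)$, and so

$$|H(D)|\le P^{(D)}(1).\tag{1}$$

To bound such lengths, say that a function has *rank* $k\ge2$ if it is at most $A_k(A_k(x+c))$ for all $x\ge1$. Here $c$ is a large absolute constant. The rank of a family is that of its function $N$.

**Fact 9** *Let $P,I,J$ be formed from functions of rank $k$ by at most ten sums, products and compositions. Then $x\mapsto P^{(I(x))}(J(x))$ has rank $k+1$.*

**Proof.** Since $A_k(x)\ge2^x\ge2x$, each of $P,I,J$ is at most $A_k^{(e)}$ for some $e=O(\log c)$, independent of $k$. Moreover, $A_k^{(j)}(y)\le A_{k+1}(y+j)$. So the given function is at most $A_{k+1}(J(x)+eI(x))$, and

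$$J(x)+eI(x)\le A_k^{(2e)}(x)\le A_{k+1}(x+2e).$$

It suffices to choose $c$ so that $2e\le c$. □

Put $d_2(r)=r$. For $s\ge3$ put $d_s(r)=2^{\binom rt}$, where $t=\lfloor(s-1)/2\rfloor$. The constructions in the next lemma come from [10, 2, 17]. We give them in full because we need blocks of equal size.

**Lemma 10** *For all $s\ge2$ and $r\ge1$ there is an $(s+2,d_s(r))$-family of rank $r+2$.*

**Proof.** *The case $s=2$.* Fix a block size $F$. We define sequences $S(d,m)$ in which every symbol lies in $d$ blocks. Some blocks are called *opening*. They have size $m$, and their entries are exactly the first occurrences of the symbols.

Let $S(1,m)$ be a single opening block. For $d\ge2$, let $S(d,0)$ consist of $F$ empty opening blocks. For $d\ge2$ and $m\ge1$, let $f$ be the number of opening blocks of $S(d,m-1)$. Take $S(d-1,f)$ and call its symbols *old*. Replace each of its opening blocks $a_1\dots a_f$ by:

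- a fresh copy of $S(d,m-1)$, with $a_i$ appended to its $i$th opening block, followed by
- the non-opening block $a_f\dots a_1$.

We show two properties by induction. First, if $a$ precedes $b$ in an opening block, then after that block they read $a^*b^*$. The only new pairs consist of a symbol of a copy followed by an old symbol. The later occurrences of the former lie within the copy, and those of the latter come after it.

Second, two symbols form at most four runs. This is clear when neither is old. An old symbol $a$ and a symbol $b$ of a copy read either $a^*b^*a^*$ or $b^*ab^*a^*$. Two old symbols from different opening blocks keep their runs. Two old symbols $a,b$ from the same opening block, in this order, now read $abba\,a^*b^*$ by the first property.

The numbers $f$ are multiples of $F$, and hence so are all block sizes in $S(r,F)$. Cutting these blocks into pieces of size $F$ gives $T(F)$.

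Let $\beta_d(x)$ be the largest number of opening blocks of $S(d,m)$ over $F\le m\le x$. Then $\beta_1=1$ and $\beta_d(x)\le P^{(x)}(x)$, where $P(y)=y\beta_{d-1}(y)$. By Fact 9, $\beta_d$ has rank $d+1$. The constant $r$ has rank $r+1$, so the length bound $rx\beta_r(x)$ has rank $r+2$.

*The case $s\ge3$.* Since $2t+3\le s+2$, it suffices to build $(2t+3,2^{\binom rt})$-families $T_{t,r}$ for all $t,r\ge0$. Let $T_{0,r}(f)$ consist of the blocks $1\dots f$ and $f\dots1$. For $t\ge1$, let $T_{t,0}(f)$ be a single block.

Now let $t,r\ge1$, and let $T'=T_{t-1,r-1}(f)$ have $g$ symbols. Take $H(g)$ from the spreading of $T_{t,r-1}$. Replace each of its blocks by a copy of $T'$ on the same symbols, with first occurrences in the order of the block. This is $T_{t,r}(f)$. By Pascal's rule, every symbol lies in $2^{\binom rt}$ blocks.

Two symbols that share no block of $H(g)$ keep their runs. By Fact 8 they have at most $\max\{2t+3,5\}=2t+3$ runs. If $b$ precedes $a$ in a block of $H(g)$, then they now read $a^*b^*\,Y\,b^*a^*$, where $Y$ begins with $b$ and has at most $2t+1$ runs. Since $2t+1$ is odd, $b^*Yb^*$ also has at most $2t+1$ runs. The total is again at most $2t+3$.

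Finally, let $N_r(x)$ be the largest length of $T_{t,r}(f)$ over all $t$ and all $f\le x$. Then $N_0(x)=2x$. By (1), we have $N_r(x)\le P^{(N_{r-1}(x)+1)}(x)$, where $P(y)=(y+1)N_{r-1}(y)$. Fact 9 gives rank $r+2$. □

### 3.2 Drawing the Streets

Reordering a block of $T(f)$ may create extra bridges. Spreading removes this obstacle.

**Lemma 11** *Let $s\ge2$, and let $H(D)$ come from the spreading of an $(s+2,d)$-family. Represent its blocks by disjoint intervals, in order, on the bottom side of a rectangle. One can draw a tree for each symbol so that:*

1. *its root is on the top side, and it has a vertical edge, called a tooth, ending in each of its $d$ blocks;*
2. *any two trees cross at most $s$ times, for every ordering of the teeth within each block, while the roots stay fixed.*

**Proof.** Give each layer a horizontal strip, with higher layers above lower ones. Give each copy of each $H(j)$ a range of $x$-coordinates containing its blocks and a private margin on the left. These ranges are nested or disjoint, as the copies are.

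The layer-$j$ symbols of a copy are drawn as in the usual realization of a sequence by a lower envelope [19]. Each gets an $x$-monotone *wire* in strip $j$, from the margin to just after its last block. The wires start in order of first occurrence from bottom to top, and lower wires start further left. Just before each block, the wire of its layer-$j$ symbol descends below the other wires of the copy. The tooth then drops from this wire, anywhere over the block. Finally, a vertical *trunk* joins the start of each wire to the top side. All vertical edges have distinct $x$-coordinates.

Trees with disjoint ranges do not meet. For two layer-$j$ symbols of the same copy, only the wires can cross. They cross once at the start of each run, with two exceptions. At the first run they are already in the right order, and at the last run one wire has already ended. This gives at most $s$ crossings.

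It remains to consider a symbol $b$ and a symbol $a$ of a higher layer. The trunk of $b$ crosses the wire of $a$ at most once. By Fact 8, at most one tooth of $a$ lies in the range of $b$, and it crosses the wire of $b$ at most once. No other parts meet, so there are at most $2\le s$ crossings.

None of these arguments depends on the positions of the teeth within a block. □

## 4 Two Bridges Rule Out a Constant Ratio

The hardness results in the last four rows of the table follow from one theorem.

**Theorem 12** *For every fixed $s\ge2$, it is NP-hard to approximate $s$-Bridge Min Station within a factor $\Omega\big(d_s(\alpha(n)-O(1))\big)$, even when all settlements lie on one side of the track.*

The sequences of Sect. 3 grow too fast for one drawing to encode a whole hard instance. We therefore use many copies of a very small drawing, and connect each settlement to two copies.

### 4.1 Two Tools

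A Label Cover instance is a bipartite graph $(U,V,E)$ with a map $\pi_e$ from labels of $u$ to labels of $v$ for each edge $e=uv$. A labeling $a$ satisfies $e$ if $\pi_e(a_u)=a_v$. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 13** ([16], in the form stated in [18, Theorem 2.2]) *For $\varepsilon=\varepsilon(N)>0$, 3SAT on inputs of size $N$ reduces to distinguishing biregular Label Cover instances of value $1$ from those of value at most $\varepsilon$. The instances have $N^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ vertices, degrees $\mathrm{poly}(1/\varepsilon)$, and alphabets of size at most $2^{\mathrm{poly}(1/\varepsilon)}$.*

Our $1/\varepsilon$ will grow very slowly, so this reduction takes polynomial time.

Replace every vertex by as many copies as its degree, and every edge by a complete bipartite graph. The value does not change, since each original vertex can adopt the label of a random copy. Now $|U|=|V|$, and the graph is regular of degree $\Delta=\mathrm{poly}(1/\varepsilon)$. Split $E$ into perfect matchings numbered $1,\dots,\Delta$. By adding duplicate labels for $U$ and unused labels for $V$, we may also assume a common alphabet $\Sigma$.

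For an integer $k\ge1$, let $\Lambda=\mathbb Z_k^\Sigma$, with the uniform probability measure $\mu$.

**Lemma 14** *If $F_1,\dots,F_{2k}\subseteq\Lambda$ each have measure at least $1/2$, then there are $y_i\in F_i$ such that all but at most $2k$ labels $a$ satisfy $y_i(a)=0$ for some $i$.*

**Proof.** For $1\le q\le k$, let $h_q(x)$ be the least number of coordinates at which $x$ differs from both $y$ and $y'$, over $y\in F_{2q-1}$ and $y'\in F_{2q}$. Talagrand's inequality for control by two points [20, Theorem 3.1.1] states that

$$\mathbb E\,2^{h_q(x)}\le\frac1{\mu(F_{2q-1})\mu(F_{2q})}.$$

The right side is at most $4$, so $\mathbb E\,h_q\le2$ by Jensen's inequality.

Write $x+q$ for the result of adding $q$ to every coordinate of $x$. This operation preserves $\mu$, so some $x$ has $\sum_qh_q(x+q)\le2k$. Choose $y_{2q-1},y_{2q}$ attaining $h_q(x+q)$. Every label $a$ has $x(a)+q=0$ for some $q$. If neither $y_{2q-1}$ nor $y_{2q}$ vanishes at $a$, then $a$ is counted by $h_q(x+q)$. □

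### 4.2 Windows and a Wiring Table

Let $d=d_s(r)\ge4$, where $r$ will be chosen at the end. Put $k=\lfloor d/4\rfloor$, and apply Theorem 13 with $\varepsilon=1/(9k^2)$.

A *type* is a vector $\tau\in(\Lambda\cup\{\bot\})^d$. Let $\mathsf{miss}(\tau)$ be the set of labels at which none of its entries from $\Lambda$ vanishes. Put

$$\gamma=\Delta(|\Lambda|+1)^{2d},\qquad D=16\gamma\,(d|\Lambda|+\Delta+|\Sigma|^2).$$

A *window* is now a copy of the drawing of $H(D)$ given by Lemmas 10 and 11. Number its symbols $1,\dots,z$ by the order of their roots from left to right. Note that $z\ge D$.

In every block $B$, place a *site* $(B,y)$ for each $y\in\Lambda$. The set $\Omega$ of sites in a window has size $dz|\Lambda|/D$. Let symbol $i$ have blocks $B_1,\dots,B_d$. To *give $i$ the type $\tau$* is to lead its $q$th tooth to the site $(B_q,\tau_q)$, or to omit that tooth if $\tau_q=\bot$. By Lemma 11, the types can be chosen freely. Teeth with the same destination are placed next to each other and converge at the track.

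Call a symbol $i$ *light* for $X\subseteq\Omega$ if $X$ contains at most a quarter of the $d|\Lambda|$ sites in its blocks. In that case at least $d/2\ge2k$ of these blocks have at least half of their sites outside $X$. By Lemma 14, we can fix a type $\tau(X,i)$ that leads $i$ to no site of $X$ and satisfies

$$|\mathsf{miss}(\tau(X,i))|\le2k.\tag{2}$$

A *table* assigns to every pair $(i,j)$ of symbols an entry $(h_{ij},\tau_{ij},\tau'_{ij})$, consisting of a matching number and two types. There are $\gamma$ possible entries.

Given a map $\pi:\Sigma\to\Sigma$ and sets $X_1,\dots,X_z,X'_1,\dots,X'_z\subseteq\Omega$, call $(i,j)$ *exposed* if $i$ is light for $X_j$, $j$ is light for $X'_i$, and

$$\pi\big(\mathsf{miss}(\tau(X_j,i))\big)\cap\mathsf{miss}(\tau(X'_i,j))=\emptyset.$$

**Lemma 15** *There is a table with the following property. For every matching number $h$, every $\pi$, and every choice of the $2z$ sets with at least $z^2/4$ exposed pairs, some exposed pair $(i,j)$ has the entry $(h,\tau(X_j,i),\tau(X'_i,j))$.*

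**Proof.** Choose the entries independently and uniformly. A fixed choice of $h$, $\pi$ and the sets fails with probability at most $e^{-z^2/(4\gamma)}$. The number of choices is $\Delta|\Sigma|^{|\Sigma|}2^{2z|\Omega|}$. By the definition of $D$,

$$2z|\Omega|\le\frac{z^2}{8\gamma}\qquad\text{and}\qquad\ln\big(\Delta|\Sigma|^{|\Sigma|}\big)<\Delta+|\Sigma|^2\le\frac{z^2}{8\gamma}.$$

So the total probability of failure is less than one. □

### 4.3 The Reduction

Fix a table as in Lemma 15. Create a window $(u,j)$ for each $u\in U$ and symbol $j$, and a window $(v,i)$ for each $v\in V$ and symbol $i$. Place the windows of $U$ to the left of those of $V$. Within each class, order the windows by decreasing second index. All windows stand on $L$ and have the same height.

For each triple $(u,i,j)$, let $e=uv$ be the edge at $u$ in matching $h_{ij}$. Create a settlement if

$$\pi_e(\mathsf{miss}(\tau_{ij}))\cap\mathsf{miss}(\tau'_{ij})=\emptyset.\tag{3}$$

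Its street system consists of three parts:

- tree $i$ of window $(u,j)$, with type $\tau_{ij}$;
- tree $j$ of window $(v,i)$, with type $\tau'_{ij}$;
- an arch joining their roots, made of two segments of slopes $+1$ and $-1$, with the settlement at its apex.

Unused trees and dead ends are erased. Since the edges come from matchings, no tree is used twice. By (3), the two types are not both entirely $\bot$, so the settlement has an access point. For the model of [14], take $R$ larger than every street length.

**Lemma 16** *Any two street systems cross at most $s$ times.*

**Proof.** The two windows of a settlement determine its triple, so two settlements share at most one window. If they share none, only their arches can cross, and they do so at most once.

Suppose that they share $(u,j)$, where they use trees $i<i'$. The root of $i$ is to the left of the root of $i'$. Its other window $(v,i)$ is to the right of the window $(v',i')$ of the second settlement. So the arches are nested and do not cross. The case of a shared window $(v,i)$ is symmetric. Inside the shared window there are at most $s$ crossings, by Lemma 11. □

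Let $\nu$ be the total number of sites in all windows.

**Lemma 17** *If the Label Cover instance has value $1$, then $\mathsf{opt}\le\nu/k$. If it has value at most $\varepsilon$, then $\mathsf{opt}>\nu/32$.*

**Proof.** Let the labeling $a$ satisfy all edges. In every window of a vertex $w$, build stations at the sites $(B,y)$ with $y(a_w)=0$. This gives $\nu/k$ stations. An unserved settlement would have $a_u\in\mathsf{miss}(\tau_{ij})$ and $a_v\in\mathsf{miss}(\tau'_{ij})$. Since $\pi_e(a_u)=a_v$, this contradicts (3).

Conversely, take a solution with at most $\nu/32$ stations. We may assume that they are all at sites. Let $X_{u,j}$ and $X_{v,i}$ be its restrictions to the windows. Let $\rho_U$ and $\rho_V$ be the fractions of sites that it uses in the two classes of windows. Then $\rho_U+\rho_V\le1/16$.

Choose an edge $e=uv$ and symbols $i,j$ independently and uniformly. Every block has $D$ symbols, so the expected fraction of occupied sites in the blocks of $i$ in window $(u,j)$ is $\rho_U$. By Markov's inequality, $i$ fails to be light for $X_{u,j}$ with probability at most $4\rho_U$. Likewise, $j$ fails to be light for $X_{v,i}$ with probability at most $4\rho_V$. Hence both are light with probability at least $3/4$.

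For each fixed $e=uv$, fewer than $z^2/4$ pairs are exposed with respect to $\pi_e$ and the sets $X_{u,j},X_{v,i}$. Otherwise, apply Lemma 15 with the number of the matching containing $e$. It gives a pair $(i,j)$ for which (3) holds and both types avoid all stations. The settlement of the triple $(u,i,j)$ would then be unserved.

Thus, with probability at least $1/2$, both symbols are light and

$$\pi_e\big(\mathsf{miss}(\tau(X_{u,j},i))\big)\cap\mathsf{miss}(\tau(X_{v,i},j))\ne\emptyset.$$

Fix $i,j$ for which this holds on at least half of the edges. Each of the two $\mathsf{miss}$ sets now depends only on its own vertex, and has at most $2k$ elements by (2). Let every vertex choose a uniformly random label from its set, or an arbitrary label if the set is empty or undefined. The expected fraction of satisfied edges is at least $\frac12(2k)^{-2}>\varepsilon$. □

**Proof of Theorem 12.** It remains to choose $r$. Let $N$ be the size of the formula, assumed sufficiently large. Put $r=\alpha(N)-c_1$, where $c_1$ is a constant depending on $s$.

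We have $d\le2^{r^s}$ and $D\le2^{2^{\mathrm{poly}(d)}}$. By Lemma 10, (1) and Fact 9, the length of $H(D)$ has rank $r+3$ as a function of $D$. Therefore

$$2^{2^{|H(D)|}}\le A_{r+3}^{(O(1))}(r)\le A_{r+4}(r+O(1)),$$

with constants independent of $c_1$. For large enough $c_1$, the right side is at most $A_{\alpha(N)-1}(\alpha(N)-1)<N$.

Hence $\gamma\le D\le z\le\log\log N$. The table of Lemma 15 can thus be found by exhaustive search in time $2^{\mathrm{poly}(z)}$. The whole reduction is deterministic and takes time polynomial in $N$.

There are $n\le|U|z^2\le N^2$ settlements. So $\alpha(n)\le\alpha(N)+1$, and $r\ge\alpha(n)-c_1-1$. By Lemmas 16 and 17, an algorithm with ratio at most $k/32$ would decide satisfiability. Since $k/32\ge d_s(r)/256$, the theorem follows. □

## 5 Open Problems

Our arguments leave the following questions.

- For even $s\ge4$, the exponents in our two bounds differ by a factor $\log\alpha(n)$. Which is correct?
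- Lemma 5 pays one unit for each exceptional settlement. Do the same ratios hold when the cost of a station depends on its position?
- Theorem 12 relies on streets of one settlement sharing a trunk. What is the threshold if they must be disjoint except at the settlement?
- For which $s$ does the budgeted problem of [14], serving the largest demand with a given number of stations, have an approximation scheme?
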